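# A Short Proof of Efficient Estimation in the FLEXI–Haz Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The FLEXI–Haz model of Ben Arie and Gorfine (2025) writes the log-hazard as a linear term plus an unknown function of time and adjustment covariates, fitted by a deep neural network. Their main result gives a convergence rate for the network and shows that the regression coefficient is estimated efficiently. We derive both conclusions from one inequality, which follows from $e^x\le 1+x+x^2$ for $|x|\le1$ and a union bound. The proof uses no chaining, peeling, localization or martingale theory. It also improves the rate by a factor $\sqrt{\log n}$ and removes a positivity assumption. The same calculus gives a short proof of their limit theorem for subject-specific survival.

*Keywords:* Exponential inequality, Partially linear model, Right censoring, Sieve likelihood.

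## 1 Introduction

Deep neural networks (DNNs) allow a survival model to adjust flexibly for many covariates while keeping a few effects interpretable. Zhong, Mueller and Wang (2022) established efficient estimation of this kind in a partially linear Cox model. Ben Arie and Gorfine (2025), hereafter BG, let the nuisance component depend on time and worked with the full likelihood. Both papers take their network approximation bounds from Schmidt-Hieber (2020), and so do we.

The main result of BG is the efficiency theorem for the regression coefficient (their Theorem 4), together with the rate on which it rests (their Theorem 1). Their proof has three stages. A maximal inequality, which rests on chaining, bounds the empirical process on small balls. The peeling theorem of van der Vaart and Wellner (1996, Theorem 3.4.1) converts this bound into a rate. The rate then confines the estimator to a small ball, where the maximal inequality is applied again, now to the score.

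More direct arguments are known for rates alone. Combining an exponential bound with a union bound over a finite class is classical (Barron, 1991), and van Erven et al. (2015) treat the underlying moment conditions in general. Arguments based on finite covers are used for network regression by Schmidt-Hieber (2020) and for the deep Cox partial likelihood by Ghosal, Meng and Li (2026). These risk bounds are the closest precedents for our method, but efficiency also requires control of the score at the estimator.

### 1.1 Contribution 1: One Inequality for Rate and Efficiency

Our observation is that the score can be included in the same exponential bound as the likelihood. The log-likelihood ratio has a negative mean of the order of the squared distance to the truth. The centered score increment has mean zero and variance of at most that order, so adding it preserves the bound. Uniformly over the whole sieve, this gives
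$$
\text{log-likelihood ratio}+\kappa\,(\text{distance})^2+|\text{centered score increment}|\ \le\ O_p(\gamma_n^2\log^3 n),
$$
where $\gamma_n$ is the nonparametric rate of Section 2.1. At the maximum likelihood estimator, the first term is at least $-O_p(\gamma_n^2)$. The other two terms are nonnegative, so both are small. The second gives the rate and the third gives asymptotic linearity.

### 1.2 Contribution 2: Subject-Specific Survival

We also give a short proof of BG's second inferential result, their Theorem 6. It rests on the fact that the fitted network cancels from the weight in their one-step correction. The proof of the main theorem does not depend on this part.

## 2 Model Formulation

Let $U$ be the event time and $C$ the censoring time. Follow-up ends at a fixed time $\tau$, so $C\le\tau$. The data are $n$ independent copies of $W=(T,\Delta,X,Z)$, where $T=\min(U,C)$, $\Delta=\mathbf 1(U\le C)$, $X\in\mathbb R^d$ and $Z\in\mathbb R^p$. For $\eta=(\theta,g)$, put $\chi_\eta(t,x,z)=\theta^\top z+g(t,x)$. The conditional hazard of $U$ is
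$$
h_o(t\mid X,Z)=\exp\{\chi_{\eta_o}(t,X,Z)\},\qquad \eta_o=(\theta_o,g_o).
$$
We write $\mathbb P$ for expectation over a new copy of $W$ and $\mathbb P_n$ for the sample average. The Euclidean and maximum norms of a vector are $|\cdot|$ and $|\cdot|_\infty$, and $a^{\otimes2}=aa^\top$. Constants implied by $\lesssim$ and $\asymp$ depend on neither $n$ nor $\eta$.

### 2.1 Composite Hölder Class

The class $\mathcal H$ consists of compositions $g_q\circ\cdots\circ g_0$ of maps between cubes of fixed dimensions, with endpoints bounded by $M$. Each coordinate of $g_\ell$ depends on at most $\tilde d_\ell$ variables and has $\alpha_\ell$-Hölder norm at most $M$. With $\tilde\alpha_\ell=\alpha_\ell\prod_{k>\ell}\min(\alpha_k,1)$, define
$$
\gamma_n=\max_{0\le\ell\le q}n^{-\tilde\alpha_\ell/(2\tilde\alpha_\ell+\tilde d_\ell)},\qquad
\rho_n=\gamma_n\log^{3/2}n,\qquad \tau_n=\gamma_n\log^2n .
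$$
BG obtain the rate $\tau_n$, and we obtain $\rho_n$.

### 2.2 Neural Network Class

Let $\mathcal G_n$ be the class of networks on $[0,\tau]\times[0,1]^d$ with activation $\sigma(y)=\max(y,0)$, with $K$ hidden layers of widths $p_1,\dots,p_K$, and with scalar output. All weights and biases lie in $[-1,1]$, at most $s$ of them are nonzero, and $\|g\|_\infty\le D$.

We use the following deterministic result. It is the approximation step in the proof of Theorem 1 of Schmidt-Hieber (2020); see also Schmidt-Hieber and Vu (2024). Rescaling time to $[0,1]$ adds only a subnetwork of fixed size.

**Approximation bound.** *There is a constant $c_0$, depending only on $\mathcal H$ and $\tau$, with the following property. Suppose that $g_o\in\mathcal H$ and*
$$
c_0\log n\le K\lesssim\log n,\qquad s\asymp n\gamma_n^2\log n,\qquad \min_\ell p_\ell\gtrsim n\gamma_n^2,\qquad D\ge\max(M,1).\tag{2.1}
$$
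*Then, for all large $n$, some $g_n\in\mathcal G_n$ satisfies $\|g_n-g_o\|_\infty\lesssim\gamma_n$.*

## 3 FLEXI–Haz Procedure

Let $\Theta\subset\mathbb R^p$ be a closed ball. The estimator $\hat\eta=(\hat\theta,\hat g)$ is any maximizer over the sieve $\mathcal S_n=\Theta\times\mathcal G_n$ of
$$
\ell_n(\eta)=\mathbb P_n\Big\{\Delta\chi_\eta(T,X,Z)-\int_0^Te^{\chi_\eta(t,X,Z)}\,dt\Big\}.
$$
For a function $f(t,x,z)$, define
$$
Nf=\Delta f(T,X,Z),\qquad \Lambda f=\int_0^Tf(t,X,Z)\,h_o(t\mid X,Z)\,dt,\qquad \nu f=\mathbb P(Nf).
$$
Thus $Nf$ and $\Lambda f$ are functions of $W$, and $\nu$ is a measure of mass at most one. The norm $\|f\|=(\nu|f|^2)^{1/2}$ is BG's event-weighted norm.

Let $u_\eta=\chi_\eta-\chi_{\eta_o}$ be the error in the log-hazard. Then $\|u_\eta\|$ is BG's distance $d(\eta,\eta_o)$, and
$$
\ell_n(\eta)-\ell_n(\eta_o)=\mathbb P_nF_\eta,\qquad F_\eta=Nu_\eta-\Lambda(e^{u_\eta}-1).\tag{3.1}
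$$

## 4 Asymptotic Theory for $(\hat\theta,\hat g)$

### 4.1 Assumptions

The nuisance tangent space $\mathcal T$ is the closed linear span in $L^2(\nu)$ of the derivatives at $g_o$ of differentiable paths in $\mathcal H$. Its elements are functions of $(t,x)$. Let $g^*$ be the coordinatewise projection of $Z$ onto $\mathcal T$, and define the residual, information and projected score by
$$
R=Z-g^*(t,X),\qquad I=\nu(R^{\otimes2}),\qquad r_\eta=NR-\Lambda(Re^{u_\eta}).
$$
Also let $m(t,x)=E(Z\mid T=t,X=x,\Delta=1)$. We keep BG's numbering of the assumptions.

**A1.** $U$ and $C$ are independent given $(X,Z)$, censoring is noninformative, and $g_o\in\mathcal H$.

**A2.** $X\in[0,1]^d$, $Z$ is bounded, and $\theta_o$ is interior to $\Theta$.

**A3.** The architecture satisfies (2.1), with $\max_\ell p_\ell\lesssim n$ and $D=O(1)$.

**A5.** The matrix $\Sigma=\nu\{(Z-m)^{\otimes2}\}$ is positive definite.

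**A6.** (a) $g^*$ is bounded. (b) $\mathbb P_nr_{\hat\eta}=o_p(n^{-1/2})$. (c) For every fixed $c_1$, uniformly over $\eta\in\mathcal S_n$ with $\|u_\eta\|\le c_1\tau_n$,
$$
\mathbb P(r_\eta-r_{\eta_o})=-I(\theta-\theta_o)+O(\|u_\eta\|^2).
$$

We need neither BG's positivity condition A4 nor their lower bound on the covariate density. Since $g^*$ is a function of $(t,x)$, we have $I\succeq\Sigma$, so $I$ is invertible.

BG display only upper bounds on $K$, $s$ and $D$, but their proof applies Schmidt-Hieber's approximation result under A3. We have written out the lower bounds that this application presupposes. Some lower bound is necessary, since every network with $s=1$ is constant.

### 4.2 Asymptotic Results

The following theorem contains Theorems 1 and 4 of BG. Its proof is in Appendix A.

**Theorem 1.** *Assume A1–A3 and A5.*

*(i) $\|\hat g-g_o\|+|\hat\theta-\theta_o|=O_p(\rho_n)$.*

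*(ii) If also A6 holds and $\sqrt n\,\tau_n^2\to0$, then*
$$
\sqrt n(\hat\theta-\theta_o)=I^{-1}\sqrt n\,\mathbb P_nr_{\eta_o}+o_p(1)\ \xrightarrow{D}\ \mathcal N(0,I^{-1}).
$$
*Here $r_{\eta_o}$ is the efficient score and $I$ is its covariance, so $\hat\theta$ is semiparametrically efficient.*

The lower bounds in A3 enter only through $g_n$. For any sieve obeying the upper bounds and containing a $g_n$ with $\|g_n-g_o\|\lesssim\tau_n$, which is what BG's proof uses, the same proof gives the theorem with $\tau_n$ in place of $\rho_n$.

## 5 Inference for Subject-Specific Survival

Fix $t\le\tau$ and condition on the covariates $(x_0,z_0)$ of a new, independent subject. The target is $H_o=\int_0^th_o(v\mid x_0,z_0)\,dv$.

Split the sample into a fixed number of folds of sizes $n_k\asymp n$. Let $\mathbb P_k$ and $\mathbb P_{-k}$ average over fold $k$ and over its complement. From the complement, compute estimators $\tilde\eta=(\tilde\theta,\tilde g)\in\mathcal S_n$ and $\hat g^*$, and put $\hat h=\exp(\chi_{\tilde\eta})$. Suppressing $k$, BG's estimated influence function $\hat\phi$ is given by
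$$
\hat\psi(v,x)=\frac{\mathbf 1(v\le t,\,x=x_0)\,\hat h(v\mid x_0,z_0)}{\mathbb P_{-k}\{\mathbf 1(X=x_0,\,T\ge v)\,\hat h(v\mid X,Z)\}},\qquad
\hat c=\int_0^t\{z_0-\hat g^*(v,x_0)\}\hat h(v\mid x_0,z_0)\,dv,
$$
$$
\hat I=\mathbb P_{-k}N\{(Z-\hat g^*)^{\otimes2}\},\qquad
\hat w=\hat\psi+\hat c^\top\hat I^{-1}(Z-\hat g^*),\qquad
\hat\phi=N\hat w-\int_0^T\hat w\,\hat h\,dv .
$$
Their one-step estimator and variance estimator are
$$
\hat H=\sum_k\frac{n_k}{n}\Big\{\int_0^t\hat h(v\mid x_0,z_0)\,dv+\mathbb P_k\hat\phi\Big\},\qquad
\hat\sigma_H^2=\sum_k\frac{n_k}{n}\,\mathbb P_k\hat\phi^2,
$$
with the time integrals evaluated by Riemann sums. Let $\psi,c,w,\phi$ be the population versions, obtained by substituting $h_o,g^*,\mathbb P$ for $\hat h,\hat g^*,\mathbb P_{-k}$. Thus $\phi=(N-\Lambda)w$.

We use the following parts of the assumptions in Section 5.1 of BG.

**B1.** $\Pr(X=x_0,\,T\ge t)>0$. This follows from their finite-support and at-risk conditions.

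**B2.** In each fold, $\|\tilde g-g_o\|+\|\hat g^*-g^*\|=O_p(\tau_n)$ and $\tilde\theta-\theta_o=O_p(n^{-1/2})$, where $\sqrt n\,\tau_n^2\to0$. The coordinates of $\hat g^*$ lie in network classes obeying the upper bounds of A3.

**B3.** The grid contains $t$ and all observed times, and has mesh $\delta_n=o(n^{-1/2})$. Each Riemann sum above differs from its integral by $O_p(\delta_n)$, uniformly over subjects.

The next result is Theorem 6 of BG. Its proof is in Appendix B.

**Theorem 2.** *Assume A1–A3, A5, A6(a), A6(c) and B1–B3, and let $\sigma_H^2=\mathbb P\phi^2$. Then*
$$
\sqrt n(\hat H-H_o)=\sqrt n\,\mathbb P_n\phi+o_p(1)\ \xrightarrow{D}\ \mathcal N(0,\sigma_H^2),\qquad \hat\sigma_H^2\xrightarrow{p}\sigma_H^2 .
$$
*Consequently, $\sqrt n(e^{-\hat H}-e^{-H_o})\xrightarrow{D}\mathcal N(0,e^{-2H_o}\sigma_H^2)$, and $e^{-2\hat H}\hat\sigma_H^2$ estimates this variance consistently.*

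## 6 Discussion

The proof of Theorem 1 uses three properties of the networks: they are bounded, they have a small finite net, and one of them is close to $g_o$. It also applies unchanged to estimators that maximize $\ell_n$ up to an error $O_p(\rho_n^2)$. This includes the maximizer of a numerically integrated likelihood when the integration error has that order uniformly over the sieve.

BG's discretization result (their Theorem 5) assumes control of the integration error only near the truth. We do not reprove it in that form, nor do we treat their minimax lower bound. As in their paper, the approximate score equation A6(b) is a hypothesis of the efficiency theorem.

## Appendix A: Proofs for Section 4

Under A1–A3, the hazard $h_o$ is bounded above and away from zero, and there is a constant $B$ such that $\|u_\eta\|_\infty\le B$ for all $\eta\in\mathcal S_n$ and all $n$. We start with the standard moment identities, proved directly.

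**Lemma 1.** *For bounded measurable $f$,*
$$
\mathbb P(\Lambda f)=\nu f,\qquad \mathbb P(Nf)^2=\|f\|^2,\qquad \mathbb P(\Lambda f)^2\lesssim\|f\|^2,\qquad \mathbb P(Nf-\Lambda f)^2=\|f\|^2 .
$$

*Proof.* Given $(X,Z)$, both $Nf$ and $\Lambda f$ have mean
$$
\int_0^\tau f\,h_o\,\Pr(U\ge t\mid X,Z)\Pr(C\ge t\mid X,Z)\,dt .
$$
This proves the first claim. The next two follow from $(Nf)^2=N(f^2)$ and $(\Lambda f)^2\le(\Lambda1)\,\Lambda(f^2)$. For the last, let $\bar f(t,x,z)=\int_0^tfh_o\,dv$. Then $(Nf)(\Lambda f)=N(f\bar f)$ and $(\Lambda f)^2=2\Lambda(f\bar f)$. Hence $(Nf-\Lambda f)^2=N(f^2)-2(N-\Lambda)(f\bar f)$, and the last term has mean zero. ∎

The next lemma is the usual parameter count (Schmidt-Hieber, 2020, Lemma 5). We include its proof.

**Lemma 2.** *There is a finite set $\mathcal S_n^\circ\subset\mathcal S_n$ with $\log|\mathcal S_n^\circ|\lesssim n\rho_n^2$ such that each $\eta\in\mathcal S_n$ has some $\eta^\circ\in\mathcal S_n^\circ$ with $\|u_\eta-u_{\eta^\circ}\|_\infty\lesssim1/n$.*

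*Proof.* Put $\bar p=1+\max(d+1,p_1,\dots,p_K)$ and $\bar\tau=\max(\tau,1)$. By induction on $\ell$, the outputs of layer $\ell$ are bounded by $\bar\tau\bar p^{\,\ell}$, and they change by at most $\ell\varepsilon\bar\tau\bar p^{\,\ell}$ when each parameter moves by at most $\varepsilon$ within $[-1,1]$.

Take $1/\varepsilon=n(K+1)\bar\tau\bar p^{\,K+1}$, so that $\log(1/\varepsilon)\lesssim\log^2n$. Round every network parameter and every coordinate of $\theta$ toward zero to a multiple of $\varepsilon$. This changes $\chi_\eta$ uniformly by $O(1/n)$.

A rounded network has at most $s$ nonzero entries among at most $(K+1)\bar p^{\,2}$ positions. The number of possible roundings of $\eta$ is therefore at most
$$
O(\varepsilon^{-p})\,\{3(K+1)\bar p^{\,2}/\varepsilon\}^s,
$$
whose logarithm is $O(s\log^2n)=O(n\rho_n^2)$. For each rounding that occurs, keep one element of $\mathcal S_n$ that produces it. ∎

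We now prove the inequality described in Section 1.1.

**Lemma 3.** *Fix a bounded $\mathbb R^p$-valued function $V(t,x,z)$, and let*
$$
G_\eta=\Lambda\{V(e^{u_\eta}-1)\}-\nu\{V(e^{u_\eta}-1)\}.
$$
*There are constants $\kappa,C_0>0$ such that, for every $y>0$, with probability at least $1-e^{-y}$,*
$$
\mathbb P_nF_\eta+\kappa\|u_\eta\|^2+|\mathbb P_nG_\eta|_\infty\le C_0(\rho_n^2+y/n)\qquad\text{for all }\eta\in\mathcal S_n .
$$

*Proof.* Write $u=u_\eta$ and set $\kappa=e^{-B}/4$. Since $|u|\le B$, we have $2\kappa u^2\le e^u-1-u\lesssim u^2$ and $|e^u-1|\lesssim|u|$. By Lemma 1, $\mathbb PF_\eta=-\nu(e^u-1-u)$ and $\mathbb PG_\eta=0$, and
$$
2\kappa\|u\|^2\le-\mathbb PF_\eta\lesssim\|u\|^2,\qquad \mathbb PF_\eta^2+\mathbb P|G_\eta|^2\lesssim\|u\|^2.\tag{A.1}
$$
Let $a$ be one of the $2p$ signed coordinate vectors, and put
$$
\xi_{\eta,a}=F_\eta+\kappa\|u\|^2+a^\top G_\eta .
$$
The left side of the asserted inequality equals $\max_a\mathbb P_n\xi_{\eta,a}$. By (A.1) and $|u|\le B$, there is a constant $C_1$ such that
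$$
\mathbb P\xi_{\eta,a}\le-\kappa\|u\|^2,\qquad \mathbb P\xi_{\eta,a}^2\le C_1\|u\|^2,\qquad|\xi_{\eta,a}|\le C_1 .
$$
Take $\lambda=\kappa/C_1$, so that $|\lambda\xi_{\eta,a}|\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$
\mathbb Pe^{\lambda\xi_{\eta,a}}\le1-\lambda\kappa\|u\|^2+\lambda^2C_1\|u\|^2=1 .
$$
Independence and Markov's inequality give $\Pr(n\lambda\,\mathbb P_n\xi_{\eta,a}>x)\le e^{-x}$ for every $x$. By the union bound, with probability at least $1-e^{-y}$,
$$
\max_{\eta\in\mathcal S_n^\circ}\max_a\mathbb P_n\xi_{\eta,a}\le\frac{\log(2p|\mathcal S_n^\circ|)+y}{n\lambda}\lesssim\rho_n^2+\frac yn .
$$
Each of the three terms of $\xi_{\eta,a}$ is Lipschitz in $u$ for the supremum norm on $\{\|u\|_\infty\le B\}$, uniformly in $W$. Hence $|\xi_{\eta,a}-\xi_{\eta^\circ,a}|\lesssim1/n\lesssim\rho_n^2$, and the bound extends to all of $\mathcal S_n$. ∎

It remains to evaluate this inequality at $\hat\eta$. The steps after (A.2) are standard, and BG use them too.

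**Proof of Theorem 1.** Take $V=0$ for part (i) and $V=R$ for part (ii). Let $\eta_n=(\theta_o,g_n)$, with $g_n$ from Section 2.2. By (A.1), $\mathbb P_nF_{\eta_n}$ has mean $O(\gamma_n^2)$ and variance $O(\gamma_n^2/n)=O(\gamma_n^4)$, so it is $O_p(\gamma_n^2)$. By (3.1) and the definition of $\hat\eta$, we have $\mathbb P_nF_{\hat\eta}\ge\mathbb P_nF_{\eta_n}$. Lemma 3 therefore gives
$$
\kappa\|u_{\hat\eta}\|^2+|\mathbb P_nG_{\hat\eta}|_\infty=O_p(\rho_n^2).\tag{A.2}
$$

(i) In $L^2(\nu)$, the residual $Z-m$ is orthogonal to every function of $(t,x)$. Thus
$$
\|u_{\hat\eta}\|^2=(\hat\theta-\theta_o)^\top\Sigma(\hat\theta-\theta_o)+\|\hat g-g_o+(\hat\theta-\theta_o)^\top m\|^2 .
$$
By A5 and (A.2), $|\hat\theta-\theta_o|=O_p(\rho_n)$. Since $m$ is bounded, $\|\hat g-g_o\|=O_p(\rho_n)$ as well.

(ii) We have $r_\eta-r_{\eta_o}=-\Lambda\{R(e^{u_\eta}-1)\}=\mathbb P(r_\eta-r_{\eta_o})-G_\eta$. Averaging over the sample at $\eta=\hat\eta$, and using A6(c) and (A.2), gives
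$$
\mathbb P_nr_{\hat\eta}=\mathbb P_nr_{\eta_o}-I(\hat\theta-\theta_o)+O_p(\rho_n^2).
$$
The left side is $o_p(n^{-1/2})$ by A6(b), and $\rho_n^2=o(n^{-1/2})$. This proves the expansion. By Lemma 1, $r_{\eta_o}=(N-\Lambda)R$ has mean zero and covariance $I$, so the central limit theorem gives the normal limit.

Finally, along a path through $\eta_o$ with direction $(a,b)$, the log-likelihood has derivative $(N-\Lambda)(a^\top Z+b)$. By Lemma 1, $N-\Lambda$ extends to a linear isometry from $L^2(\nu)$ into $L^2(\mathbb P)$, so it preserves orthogonal projections. The residual of the $\theta$-score $(N-\Lambda)Z$ after projection onto the nuisance scores $(N-\Lambda)\mathcal T$ is therefore $(N-\Lambda)(Z-g^*)=r_{\eta_o}$. This residual is by definition the efficient score. ∎

## Appendix B: Proofs for Section 5

We first show that A6(c) makes $R$ orthogonal to all functions of $(t,x)$, whether or not they were assumed to lie in $\mathcal T$.

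**Lemma 4.** *Under A1–A3 and A6(a), condition A6(c) holds if and only if $g^*=m$ in $L^2(\nu)$.*

*Proof.* By Lemma 1 and Taylor's formula, $\mathbb P(r_\eta-r_{\eta_o})=-\nu(Ru_\eta)+O(\|u_\eta\|^2)$ uniformly on $\mathcal S_n$. If $g^*=m$, then $\nu(Ru_\eta)=I(\theta-\theta_o)$, which gives A6(c).

Conversely, apply the approximation bound with widths $p_\ell-1$ and sparsity $\lfloor s/2\rfloor$ to obtain $g_n$. Let $b(t,x)=\sigma(a_0+a_1t+a_2^\top x)$ have coefficients and supremum norm bounded by one. Carrying $b$ through the network takes one unit per layer and at most $K+d+2$ parameters. Hence $g^\pm=(1-\tau_n)g_n\pm\tau_nb$ belong to $\mathcal G_n$ for large $n$, and $\|g^\pm-g_o\|_\infty\lesssim\tau_n$.

Condition A6(c) at $(\theta_o,g^\pm)$ gives $\nu\{R(g^\pm-g_o)\}=O(\tau_n^2)$. Subtracting yields $2\tau_n\nu(Rb)=O(\tau_n^2)$, so $\nu(Rb)=0$. By homogeneity of $\sigma$, this holds for all coefficients. Linear combinations of such units are uniformly dense in the continuous functions on any compact set (Leshno et al., 1993). Thus $R$ is orthogonal to every square-integrable function of $(t,x)$, which means that $g^*=m$. ∎

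The next proof follows the usual cross-fitting scheme (Chernozhukov et al., 2018).

**Proof of Theorem 2.** We first use exact integrals. Fix a fold and write $u=u_{\tilde\eta}$, so that $\|u\|=O_p(\tau_n)$. Define $Lf=\int_0^tf(v,x_0,z_0)h_o(v\mid x_0,z_0)\,dv$. Then $H_o=L1$ and $c=LR$.

*The weight.* The factor $e^{\tilde g(v,x_0)}$ cancels in $\hat\psi$, leaving the risk-set weight of a stratified Cox model:
$$
\hat\psi(v,x)=\frac{\mathbf 1(v\le t,\,x=x_0)}{\hat A(v)},\qquad
\hat A(v)=\mathbb P_{-k}\{\mathbf 1(X=x_0,\,T\ge v)\,e^{\tilde\theta^\top(Z-z_0)}\}.
$$
The same formula gives $\psi$, with $A$ defined from $\mathbb P$ and $\theta_o$. Replacing $\tilde\theta$ by $\theta_o$ changes $\hat A$ uniformly by $O_p(n^{-1/2})$. What remains is an unbiased estimator of $A(v)$ with variance $O(1/n)$, uniformly in $v$. Hence $\int_0^t(\hat A-A)^2dv=O_p(1/n)$ and $\hat A(t)\xrightarrow{p}A(t)>0$. Both functions are nonincreasing, so $\psi$ is bounded and $\|\hat\psi\|_\infty=O_p(1)$. Since the time marginal of $\nu$ has a bounded density, $\|\hat\psi-\psi\|=O_p(n^{-1/2})$.

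*The linear terms.* Lemma 1 and the definition of $\psi$ give $\nu(\psi b)=\mathbb P\Lambda(\psi b)=Lb$ for every bounded $b(v,x)$. In particular, $L(b^2)\lesssim\|b\|^2$. By B2, both $L(u^2)$ and $L(|\hat g^*-g^*|^2)$ are then $O_p(\tau_n^2)$.

Write $u=b+(\tilde\theta-\theta_o)^\top R$, where $b=\tilde g-g_o+(\tilde\theta-\theta_o)^\top g^*$. By Lemma 4, $R$ is orthogonal to $b$ and to $\psi$. Since $w=\psi+c^\top I^{-1}R$,
$$
\nu(Ru)=I(\tilde\theta-\theta_o),\qquad \nu(wu)=Lb+c^\top(\tilde\theta-\theta_o)=Lu.\tag{B.1}
$$

*The estimated coefficients.* The preceding bounds give $\hat c=L\{e^u(Z-\hat g^*)\}\xrightarrow{p}c$. The rounding in Lemma 2 provides an $O(1/n)$-net of log-cardinality $o(n)$ for the bounded class containing $\hat g^*$. Hoeffding's inequality and a union bound on this net give $\hat I-\nu\{(Z-\hat g^*)^{\otimes2}\}=o_p(1)$, so $\hat I\xrightarrow{p}I$ by B2. Thus $\hat\beta=\hat I^{-1}\hat c$ converges in probability to $\beta=I^{-1}c$. Now
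$$
\hat w-w=(\hat\psi-\psi)-\hat\beta^\top(\hat g^*-g^*)+(\hat\beta-\beta)^\top R .
$$
It follows that $\|\hat w\|_\infty=O_p(1)$ and $\|\hat w-w\|=o_p(1)$. Applying Cauchy–Schwarz to the first two terms and (B.1) to the third,
$$
\nu\{(\hat w-w)u\}=O_p(\tau_n^2)+(\hat\beta-\beta)^\top I(\tilde\theta-\theta_o)=o_p(n^{-1/2}).\tag{B.2}
$$

*The expansion.* We have $\hat\phi-\phi=(N-\Lambda)(\hat w-w)-\Lambda\{\hat w(e^u-1)\}$, so Lemma 1 gives $\mathbb P(\hat\phi-\phi)^2=o_p(1)$. The error contributed by fold $k$ is
$$
L(e^u-1)+\mathbb P_k\hat\phi=\mathbb P_k\phi+(\mathbb P_k-\mathbb P)(\hat\phi-\phi)+\big[L(e^u-1)-\nu\{\hat w(e^u-1)\}\big].
$$
The middle term is $o_p(n^{-1/2})$ by Chebyshev's inequality, conditionally on the other folds. The bracket equals $Lu-\nu(\hat wu)+O_p(\tau_n^2)$, which is $o_p(n^{-1/2})$ by (B.1) and (B.2). Summing over folds with weights $n_k/n$ gives the expansion, and the central limit theorem gives the limit. The conditional Markov inequality gives $\mathbb P_k(\hat\phi-\phi)^2=o_p(1)$, so $\hat\sigma_H^2\xrightarrow{p}\sigma_H^2$ by the law of large numbers.

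Finally, by B3 and $\hat I^{-1}=O_p(1)$, passing to Riemann sums changes the plug-in integral and every $\hat\phi(W_i)$ by $O_p(\delta_n)=o_p(n^{-1/2})$, uniformly in $i$. Neither conclusion is affected. The statements about $e^{-\hat H}$ follow from the delta method. ∎
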